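# Box Designs and Minimax Randomized Response for the Margins of a Multivariate Categorical Survey

Claude

*Autonomous unpublished manuscript*

**Abstract**

A survey usually asks several questions, and one privacy budget must cover all the answers. We consider $d$ variables with $k$ categories each and an arbitrary joint distribution. We study estimation of their $d$ marginal distributions under squared error loss and $\epsilon$-local differential privacy. We introduce box designs, which sample a few variables and randomize them jointly. With $\gamma=e^\epsilon$, we prove that a box design with a linear estimator is minimax in the following cases:

- any $d$ and $k$, when $\gamma\le(k-1)(2k-1)$;
- any $d$ and $k\ge4$, when $\gamma\le 7k^4-8k^3+1$, except on three explicit intervals, where it is within 1.1% of minimax;
- every $\gamma$, when $k$ is a prime power and $d\le k+1$;
- any $d$ and every $\gamma\le k^K$, when $k$ exceeds a constant depending only on $K$.

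Minimaxity holds among all interactive mechanisms. It is exact at every sample size among unbiased estimators, and asymptotic among all estimators. The main tool is a sharp inequality for the main effects of a nonnegative function on a $k^d$ table.

*Key words and Phrases:* Average Hamming distance; categorical data; interactive mechanism; marginal distribution; orthogonal array; $t$-subset design.

## 1. Introduction

Randomized response (RR), which began with Warner (1965), protects a respondent by releasing a random output in place of the true answer. Its modern standard is local differential privacy (LDP). An RR design is a transition probability matrix with one row for each output. It provides $\epsilon$-LDP when, in every row, the largest entry is at most $\gamma=e^\epsilon$ times the smallest.

For one categorical variable, the best design under squared error loss is known. Wang et al. (2016) and Ye and Barg (2018) proposed the $t$-subset design, which outputs a set of $t$ categories and favors the sets containing the true one. Chai and Nayak (2019) proved that, with the right $t$, it is exactly minimax for linear unbiased estimation. Ye and Barg (2019) proved asymptotic minimaxity among all estimators; see also Park et al. (2024) and Pan (2026).

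Chai and Nayak (2019) observed that several variables can be treated through their cross-classification. They also raised the questions of other loss functions and of interactive mechanisms. These matters are linked. The basic product of a survey is the distribution of answers to each question. If the subset design is applied to the full cross-classification, the risk for these margins grows exponentially in the number of questions.

The usual remedy is to sample one or a few variables from each respondent (Cormode et al., 2018; Zhang et al., 2018; Wang et al., 2019). However, the number sampled and the way they are randomized have been chosen by comparing particular methods. General lower bounds, such as those of Duchi et al. (2018), hold only up to constant factors. A better mechanism might depend on all the answers at once. For binary variables and weak privacy this does happen (see Remark 3.3).

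In this paper, we shall find the minimax method for the margins of $d$ variables with $k$ categories each, over the ranges listed in the abstract. For example, take any number of five-category questions.

- For $\gamma\le36$, it is minimax to sample one question and apply a subset design.
- For $56\le\gamma\le376$, it is minimax to sample two questions and randomize them as a single variable.
- For $476\le\gamma\le2876$, the same is true with three questions.

In Section 2, we reduce the problem to an extremal problem for sets of cells. In Section 3, we prove the main inequality and derive the first three cases in the abstract. Section 4 covers implementation and proves the fourth case. Section 5 states what remains open.

## 2. Optimality Criteria

Let $k\ge2$, $\Omega=\{1,\dots,k\}^d$ and $\Gamma=\gamma-1>0$. The true responses $X^{(1)},\dots,X^{(n)}$ are independent draws from an unknown distribution $\pi$ on $\Omega$. Define $\Phi(x)\in\mathbb R^{dk}$ by
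$$\Phi_{jc}(x)=1\{x_j=c\}-1/k .$$
Estimating the margins is the same as estimating $\eta=E_\pi\Phi(X)$. The vectors $\Phi(x)$ span a space $\mathcal H$ of dimension $D=d(k-1)$. The risk of an estimator is $nE_\pi\|\hat\eta-\eta\|^2$.

**Definition 2.1.** *An interactive mechanism with privacy level $\gamma$ produces a record $Z$, with finitely many possible values, such that*
$$P(Z=z\mid x^{(1)},\dots,x^{(n)})=\prod_{i=1}^n h_i(z,x^{(i)}),$$
*where each $h_i(z,\cdot)$ is positive and its maximum is at most $\gamma$ times its minimum.*

This includes fixed designs and designs chosen from earlier outputs. It also includes protocols that revisit respondents, provided that the whole record is $\epsilon$-LDP. In each case, $h_i$ collects the probabilities of the messages sent by respondent $i$.

Let $E_u$ and $P_u$ refer to the uniform distribution on $\Omega$. A function $f$ on $\Omega$ has an orthogonal analysis of variance decomposition $f=\sum_{T\subseteq\{1,\dots,d\}}f_T$. Put $W_j(f)=\sum_{|T|=j}E_uf_T^2$. The mean square of the main effects is
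$$W(f)=W_1(f)=k\|E_u(f\Phi)\|^2 .$$
We shall identify a set $A\subseteq\Omega$ with its indicator. With $\alpha=P_u(A)$, define
$$I(A)=\frac{W(A)}{(\alpha+1/\Gamma)^2},\qquad I_*=\max_{A\subseteq\Omega}I(A).\tag{2.1}$$

Each $A$ generates a design $P_A$. Permute the variables, and the categories of each variable, in all possible ways. The outputs are the resulting images $A'$ of $A$, and $P(A'\mid x)$ is proportional to $1+\Gamma1\{x\in A'\}$. By symmetry, the normalizing constant does not depend on $x$, so $P_A$ provides $\epsilon$-LDP.

The next result uses familiar arguments: extreme rows (Kairouz et al., 2016), symmetrization (Asi et al., 2022) and the trace of the Fisher information (Barnes et al., 2020).

**Theorem 2.1.** *For every $n$, the minimax risk over all interactive mechanisms and all unbiased estimators is*
$$R_*=\frac{d^2(k-1)^2}{kI_*}.\tag{2.2}$$
*It is attained by $P_A$ and a linear estimator whenever $I(A)=I_*$. If biased estimators are allowed, the minimax risk converges to $R_*$ as $n\to\infty$ with $d,k,\gamma$ fixed.*

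*Proof.* The function $\sqrt{W(h)}-\sqrt{I_*}\,E_uh$ is convex in $h$. It is nonpositive at every vertex $1+\Gamma1_A$ of $[1,\gamma]^\Omega$. Hence the vectors $v_i=E_u(h_i\Phi)/E_uh_i$ satisfy $\|v_i\|^2\le I_*/k$ for every $z$.

For small $\eta\in\mathcal H$, the distribution $k^{-d}(1+k\langle\eta,\Phi\rangle)$ has parameter $\eta$. In this submodel, the score of $Z$ is
$$S=\sum_i\frac{kv_i}{1+k\langle\eta,v_i\rangle}.$$
The $i$th term is the conditional mean, given $Z$, of the score of $X^{(i)}$. The true responses are independent given $Z$, so these terms are orthogonal. Thus,
$$E\|S\|^2\le nkI_*\big(1-\|\eta\|\sqrt{kI_*}\big)^{-2}.$$

For an unbiased estimator, differentiation at $\eta=0$ gives $E\langle\hat\eta,S\rangle=D$. The Cauchy–Schwarz inequality then shows that the risk at $\eta=0$ is at least $R_*$.

For a general estimator, take a smooth prior supported in $\|\eta\|\le\delta$, with finite information trace $J$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $nD^2/(\sup E\|S\|^2+J)$. Let $n\to\infty$ and then $\delta\to0$.

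Finally, under $P_A$, let $v(A')=E_u[\Phi(X)\mid A']$, so that $\|v\|^2=I(A)/k$. The vector $E(v\mid X=x)$ is fixed by all symmetries that fix $x$. Hence it equals $\lambda\Phi(x)$, and by transitivity $\lambda$ does not depend on $x$. From $E_u\langle v,\Phi\rangle=E_u\|v\|^2$ and $\|\Phi\|^2=D/k$, we get $\lambda=I(A)/D$. So the sample mean of $Dv/I(A)$ is unbiased, and its risk is
$$\frac{D^2}{kI(A)}-\|\eta\|^2.\qquad\square\tag{2.3}$$

It remains to maximize $I(A)$ over the $2^{k^d}$ sets of cells. For $d=1$ only the size of $A$ matters, and we recover the minimax value of Chai and Nayak (2019). For $d>1$ the shape of $A$ matters as well.

## 3. Derivation of Minimax Methods

**Definition 3.1.** *For integers $1\le s\le d$ and $1\le t\le k$, an $(s,t)$-box is a set that fixes $s-1$ variables, restricts one more to $t$ categories, and leaves the others free. The design that it generates is the $(s,t)$-box design.*

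Let $c_s=s(k-1)-k$, and for real $\nu>0$ put
$$I(s,\nu)=\Big(c_s+\frac k\nu\Big)\Big(\frac{\Gamma\nu}{k^s+\Gamma\nu}\Big)^2 .\tag{3.1}$$
An $(s,t)$-box has $\alpha=tk^{-s}$ and $W=\alpha^2\{(s-1)(k-1)+k/t-1\}$. So its value in (2.1) is $I(s,t)$. Note that $I(s+1,k)=I(s,1)$. Let $I_\square$ be the largest value of a box. We want to prove that $I_*=I_\square$.

Differentiation shows that, as a function of $u=1/\nu$, (3.1) increases up to
$$u_s=(\Gamma k^{1-s}-2c_s)/k\tag{3.2}$$
and decreases thereafter. We have $u_s=1/k$ and $u_s=1$, respectively, when $\Gamma$ equals
$$\Gamma_s^-=k^{s-1}(2c_s+1),\qquad \Gamma_s^+=k^{s-1}(2c_s+k).$$
These numbers satisfy $-1=\Gamma_1^-<\Gamma_1^+<\Gamma_2^-<\Gamma_2^+<\cdots$.

Define the quadratic form
$$Q_s(f)=c_s(E_uf)^2+k^{1-s}E_uf^2-W(f).$$
Then $Q_s(A)\ge0$ says exactly that $I(A)\le I(s,k^s\alpha)$. We shall split $Q_s$ into two parts that are nonnegative for different reasons.

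For two categories $a,b$, let
$$G_0(a,b)=\frac{k1\{a\ne b\}}{k-1},\qquad G_1(a,b)=\frac{k1\{a=b\}-1}{k-1}.$$
Here $G_0+zG_1=1+(z-1)G_1$, and $(k-1)G_1$ is the kernel of the projection onto functions with mean zero. Therefore,
$$F(z):=\sum_jW_j(f)\Big(\frac{z-1}{k-1}\Big)^j=k^{-2d}\sum_{x,y}f(x)f(y)\prod_{i=1}^d(G_0+zG_1)(x_i,y_i).\tag{3.3}$$
Write $F(z)=\sum_lb_lz^l$, so that
$$b_l=\sum_j\binom jl(-1)^{j-l}(k-1)^{-j}W_j(f).\tag{3.4}$$

Since $F(1)=(E_uf)^2$, $F(k)=E_uf^2$ and $(k-1)F'(1)=W(f)$, we have
$$Q_s=\sum_l\psi(l-s)b_l,\qquad \psi(i)=k^{i+1}-k-(k-1)i .$$
The function $\psi$ is convex and vanishes at $-1$ and $0$. So it is nonnegative at all integers, and $Q_s=L_s+U_s$, where
$$L_s=\sum_{l\le s-2}\psi(l-s)b_l,\qquad U_s=\sum_{l>s}\psi(l-s)b_l .$$

**Lemma 3.1.** *If $s\le k$ or $s\ge d$, then $U_s(f)\ge0$ for every $f$.*

*Proof.* For $s\ge d$ the sum is zero. In general, (3.4) gives $U_s=\sum_j\lambda_j(k-1)^{-j}W_j$, where $\lambda_j=\sum_{l>s}\binom jl(-1)^{j-l}\psi(l-s)$. We have the identities
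$$\sum_{i\ge1}\psi(i)x^i=\frac{(k-1)^2x}{(1-x)^2(1-kx)},\qquad \sum_j\binom jl(-1)^{j-l}y^j=\frac{y^l}{(1+y)^{l+1}}.$$
Together they give
$$\sum_j\lambda_jy^j=\frac{(k-1)^2y^{s+1}}{(1+y)^{s-1}\{1-(k-1)y\}}.$$
The reciprocal of the denominator has logarithm $\sum_{r\ge1}\{(k-1)^r+(-1)^r(s-1)\}y^r/r$. Its coefficients are nonnegative when $s\le k$. Hence all $\lambda_j\ge0$. $\square$

We shall call $f$ a *ramp* if $f(x)=\big(\sum_jg_j(x_j)\big)_+$ for some real functions $g_j$.

**Lemma 3.2.** *We have $L_s(f)\ge0$ if (i) $f$ is a ramp and $s\le4$, or (ii) $f\ge0$ and $d\le2k+1$.*

*Proof.* (i) It suffices to show that $b_0,b_1,b_2\ge0$. For functions $\phi,\chi$ of one variable,
$$\sum_{a,b}\phi(a)\chi(b)G_1(a,b)=\frac1{k-1}\sum_{a<b}\{\phi(a)-\phi(b)\}\{\chi(a)-\chi(b)\}.$$
So, by (3.3), $b_l$ is a positive combination of sums
$$\sum_{x,y}\Delta f(x)\,\Delta f(y)\prod_{i\notin T}G_0(x_i,y_i).$$
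Here $|T|=l$, and $x,y$ range over the variables outside $T$. The mixed difference $\Delta f$ is taken with one fixed pair of categories for each variable in $T$.

The function $w\mapsto w_+$ is nonnegative, nondecreasing and convex. Therefore, for $l\le2$, such a difference of a ramp never changes sign. As $G_0\ge0$, each sum is nonnegative.

(ii) We have
$$\sum_{i\ge0}\psi(-2-i)z^i=\frac{(k-1)^2}{k(1-z)^2(1-z/k)}.$$
So $L_s$ is the coefficient of $z^{s-2}$ in the product of this series and $F(z)$. By (3.3), $F$ is a nonnegative combination of the polynomials $z^{d-\rho}(1-z/k)^\rho$, $0\le\rho\le d$. The logarithm of $(1-z/k)^{\rho-1}(1-z)^{-2}$ has coefficients $\{2-(\rho-1)k^{-r}\}/r$, which are nonnegative for $\rho\le2k+1$. $\square$

We can now prove the main inequality.

**Theorem 3.1.** *Suppose that (i) $s\le\min(k,4)$, or (ii) $s\le k$ and $d\le2k+1$, or (iii) $s=d$. Then every $f\ge0$ on $\Omega$ satisfies*
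$$W(f)\le\{s(k-1)-k\}(E_uf)^2+k^{1-s}E_uf^2.\tag{3.16a}$$
*Equality holds for the indicators of all $(s,t)$-boxes.*

*Proof.* The equality claim was computed after (3.1). Case (ii) follows from Lemmas 3.1 and 3.2.

For (iii), note that
$$W(f)=k^{-2d}\sum_{x,y}f(x)f(y)\{k\,\#(i:x_i=y_i)-d\}.$$
The factor in braces is $c_d+k$ for $x=y$, and at most $c_d$ otherwise.

For (i), we replace $f$ by a ramp. Let $\ell$ be the sum of the main effects of $f$, and let $\kappa=k^{1-s}$. Choose $\tau$ so that $g=(\ell-\tau)_+/\kappa$ has the same mean as $f$. At every point, $g$ minimizes $\kappa w^2-2w(\ell-\tau)$ over $w\ge0$. Hence
$$\kappa E_ug^2-2E_u(g\ell)\le\kappa E_uf^2-2E_u(f\ell).$$
Also, $W(g)\ge2E_u(g\ell)-E_u\ell^2$, and the corresponding relation for $f$ is an equality. So $Q_s(f)\ge Q_s(g)$. The latter is nonnegative by Lemmas 3.1 and 3.2. $\square$

Theorem 3.1 does not use the fact that $t$ must be an integer. The next two lemmas account for it.

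**Lemma 3.3.** *Let $\theta$ be the fractional part of $k^sP_u(A)$. Then*
$$Q_s(A)\ge(k-1)k^{-2s}\theta(1-\theta)$$
*if (i) $s=1$, or (ii) $k$ is a prime power and $s<d\le k+1$, or (iii) $d=s+1\le k+1$.*

*Proof.* In each case there is an orthogonal array $C\subseteq\Omega$ of strength $s$ and index one. That is, any $s$ variables take each combination of values exactly once on $C$. We may use, respectively, the constant vectors, an extended Reed–Solomon code, and the vectors with sum zero modulo $k$.

Permute the categories of each variable independently at random, and let $Y$ count the points of the image of $C$ that lie in $A$. Then $Y$ is an integer with mean $k^sP_u(A)$, so $\mathrm{Var}(Y)\ge\theta(1-\theta)$. With $f=1_A$, averaging over the permutations gives
$$EY^2=\sum_TE_uf_T^2\sum_{x,y\in C}\prod_{i\in T}G_1(x_i,y_i).$$
The number of pairs in $C$ that agree on $l$ given variables is $k^{2s-\min(l,s)}$. Expanding the product and using (3.4), we get $EY^2=k^{2s}\sum_lk^{(l-s)_+}b_l$. Thus
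$$\mathrm{Var}(Y)=k^{2s}\sum_{l>s}(k^{l-s}-1)b_l .$$
Since $\psi(i)=\psi(i-1)+(k-1)(k^i-1)$, it follows that
$$Q_s=L_s+U_{s+1}+(k-1)k^{-2s}\,\mathrm{Var}(Y).$$
In all three cases, $U_{s+1}\ge0$ by Lemma 3.1. Also, $L_1=0$, and in the other two cases $L_s\ge0$ by Lemma 3.2(ii). $\square$

Put
$$\Psi(A)=W(A)-I_\square\{P_u(A)+1/\Gamma\}^2 ,$$
so that $I(A)\le I_\square$ if and only if $\Psi(A)\le0$.

**Lemma 3.4.** *Let $s\le d$ and $\nu=k^sP_u(A)$, with fractional part $\theta$. Suppose that $1\le\nu\le k$, and that $\nu\le k-1$ if $s=1$. Then*
$$\Psi(A)\le\frac{k^{2-2s}}{4s(k-1)}\,\theta(1-\theta)-Q_s(A).$$

*Proof.* Let $M(\nu)=(c_s\nu^2+k\nu)^{1/2}$, so that $W(A)=k^{-2s}M(\nu)^2-Q_s(A)$. Let $\bar M$ interpolate $M$ linearly between integers. At the integers, the definition of $I_\square$ gives
$$k^{-s}\bar M(\nu)\le\sqrt{I_\square}\,(k^{-s}\nu+1/\Gamma).$$
By linearity, the same holds between them. So $\Psi(A)\le k^{-2s}(M^2-\bar M^2)-Q_s(A)$.

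For $\theta>0$ and $t=\lfloor\nu\rfloor$, direct expansion gives
$$M(\nu)^2-\bar M(\nu)^2=\theta(1-\theta)\big[\{M(t+1)-M(t)\}^2-c_s\big].$$
Now $M'^2=c_s+k^2/(4M^2)$, and $M^2\ge M(1)^2=s(k-1)$ on the stated range. The mean value theorem completes the proof. $\square$

**Theorem 3.2.** *Let $s$ be the integer with $\Gamma_s^-<\Gamma\le\Gamma_{s+1}^-$. Then $I_*=I_\square$, so that a box design is minimax in the sense of Theorem 2.1, in each of the following cases:*

*(i) $s\ge d$, or $s=1$, the latter meaning that $\gamma\le(k-1)(2k-1)$;*

*(ii) $\Gamma\ge\Gamma_s^+$, $s<\min(k,d)$, and either $s\le3$ or $d\le2k+1$, in which case the $(s,1)$-box design is minimax;*

*(iii) $k$ is a prime power and $d\le k+1$.*

*Moreover, if $k\ge4$ and $\gamma\le7k^4-8k^3+1$, then $I_*\le1.011\,I_\square$ for every $d$.*

*Proof.* Take a nonempty proper subset $A$. Complementation preserves $W$, so we may assume that $\alpha\le1/2$.

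If $s\ge d$, Theorem 3.1(iii) gives $I(A)\le I(d,|A|)$. This is the value of a box when $|A|\le k$. Otherwise it is at most $I(d,k)$, because $u_d\ge1/k$. So assume that $s<d$, and put $\nu=k^s\alpha$.

First, let $\Gamma\ge\Gamma_s^+$. In each of the three cases, Theorem 3.1 applies to both $s$ and $s+1$. If $\nu\ge1$, then $u_s\ge1$ gives
$$I(A)\le I(s,\nu)\le I(s,1).$$
If $\nu\le1$, then $u_{s+1}\le1/k$ gives
$$I(A)\le I(s+1,k\nu)\le I(s+1,k)=I(s,1).$$

Next, let $\Gamma<\Gamma_s^+$, so that $1/k<u_s<1$. Only cases (i) and (iii) arise. If $\nu\le1$ or $\nu\ge k$, Theorem 3.1 bounds $I(A)$ by $I(s,1)$ or $I(s,k)$. Otherwise Lemmas 3.3 and 3.4 apply; for $s=1$ we have $\nu\le k/2\le k-1$. They give $\Psi(A)\le0$, since $k^2\le4(k-1)^2$.

For the last assertion, the hypothesis is that $\Gamma\le\Gamma_4^+$. The only cases not yet covered have $2\le s\le4$, $s<d$ and $\Gamma_s^-<\Gamma\le\Gamma_s^+$. There, Theorem 3.1 gives $I_*\le I(s,1/u_s)$. Writing $w=(c_s+ku_s)/(c_s+k/t)$, we find from (3.1) and (3.2) that
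$$\frac{I(s,1/u_s)}{I(s,t)}=\frac{(1+w)^2}{4w}.$$
As $c_s\ge k/2$, consecutive values of $c_s+k/t$ have ratio at most $3/2$. So some integer $t$ makes $\max(w,1/w)\le\sqrt{3/2}$, and then the displayed ratio is below $1.011$. $\square$

**Remark 3.1.** The mean Hamming distance between two independent uniform points of $A$ is $d(1-1/k)-W(A)/(k\alpha^2)$. So, under the hypotheses of Theorem 3.1, every set of $tk^{d-s}$ cells, $1\le t\le k$, has mean distance at least
$$(d-s)(1-1/k)+1-1/t,$$
and boxes attain this value. This solves, for those sizes, the $k$-ary form of the minimum average distance problem of Ahlswede and Katona (1977).

**Remark 3.2.** If $d$ is unrestricted and $k\ge3$, some upper limit on $\gamma$ is necessary. Fix $k$ and let $\epsilon\to\infty$. From (3.1), $I_\square\le(1+o(1))(k-1)\epsilon/\log k$.

Let $A$ consist of the points that match a given point on at least a fraction $1-1/k$ of $r$ given variables. Then $W(A)/\alpha^2\ge r(k-2)^2/(k-1)$, and Stirling's formula gives $\log(1/\alpha)\sim r(1-2/k)\log(k-1)$. Taking the largest $r$ with $\Gamma\alpha\ge\epsilon$, we get
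$$I(A)\ge(1-o(1))\frac{k(k-2)\epsilon}{(k-1)\log(k-1)}.$$
This eventually exceeds $I_\square$, because $k(k-2)\log\{k/(k-1)\}>k-2\ge\log(k-1)$.

**Remark 3.3.** The closest earlier results concern $k=2$. The maximum of $W(A)$ is known at density $1/2$ (Althöfer and Sillke, 1992), $1/4$ (Fu et al., 2001) and $1/8$ (Fang and Huang, 2026). Yu (2025) proved that at all sufficiently small densities its supremum is approached by Hamming balls of growing dimension and is never attained.

In Theorem 3.1, the case $s=1$ is Parseval's identity. The case $s=2$, like part (ii), is a linear programming bound in the manner of Delsarte (1973); the bound of Fu et al. (2001) is of this type. The expansion (3.3) is related to a device of Friedgut (2008) for intersecting families. For $s=3,4$ and unrestricted $d$, we needed an additional idea, the passage to a ramp, whose monotonicity and convexity supply two more positive coefficients. To our knowledge, this step and the multivariate minimax results are new.

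## 4. Further Properties of Box Designs

### 4.1. Practical Aspects of Box Designs

An $(s,t)$-box design can be used without forming its transition probability matrix. Let $p=\Gamma t/(k^s+\Gamma t)$.

1. Select $s$ variables at random, and mark one of them at random.
2. With probability $p$, report the true values of the unmarked variables. For the marked variable, report a random $t$-subset containing its true value.
3. Otherwise, report uniformly random values for the unmarked variables and a uniformly random $t$-subset for the marked one.

To estimate $\eta$, give the pair $(j,c)$ the score
$$\frac{1\{c\in A_j\}}{|A_j|}-\frac1k,$$
where $A_j$ is the set reported for variable $j$. Unselected variables score zero. Average the scores over respondents and multiply by $pD/I(s,t)$. This is the estimator in Theorem 2.1, and its risk is (2.3).

Table 1 gives the ranges of $\gamma$ in which Theorem 3.2 identifies the number of variables to sample, for every $d\ge3$. In the last two columns, $t=1$.

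| $k$ | one variable | two variables | three variables |
|---|---|---|---|
| 4 | up to 21 | 33 to 177 | 225 to 1089 |
| 5 | up to 36 | 56 to 376 | 476 to 2876 |
| 7 | up to 78 | 120 to 1128 | 1422 to 12006 |
| 10 | up to 171 | 261 to 3501 | 4401 to 53001 |

Table 1: ranges of $\gamma$ in which a box design on one, two or three variables is minimax

For $k=5$ and $d\ge3$, the best one-variable box design has 1.56 times the minimax risk at $\epsilon=5$, and 2.44 times at $\epsilon=7$.

### 4.2. Variables with Many Categories

We shall now show that, for large $k$, both the exceptional intervals and the restriction on $s$ disappear, however large $d$ may be. Two lemmas are needed.

**Lemma 4.1.** *Let $q=\langle b,\Phi\rangle$, where $b\in\mathbb R^{dk}$.*

*(i) If all $|b_{jc}|\le\delta$ and $0\le\lambda\le1/(2\delta)$, then $E_ue^{\lambda q}\le\exp(\lambda^2\|b\|^2/k)$.*

*(ii) If $k\to\infty$ and $\|b\|\to0$, then for fixed $c,C>0$ we eventually have $P_u(q\ge c)\le k^{-C}\|b\|^C$.*

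*Proof.* The variable $q$ is a sum of independent centered terms, each bounded by $2\delta$, with total variance at most $\|b\|^2/k$. So (i) follows from $e^w\le1+w+w^2$ for $|w|\le1$.

For (ii), take $\delta=(\log k)^{-2}$. At most $\log^4k$ entries exceed $\delta$ in absolute value. For these entries to contribute $c/2$, the point $x$ must match a number of them that tends to infinity. Matching $r$ of them has probability at most $(\log^4k/k)^r$. By (i), the other entries contribute $c/2$ with probability at most $\exp\{-c/(4\delta)+o(1)\}$. Thus $P_u(q\ge c)\le k^{-2C}$ eventually.

Hoeffding's inequality also gives $P_u(q\ge c)\le\exp\{-c^2/(2\|b\|^2)\}\le\|b\|^{2C}$ eventually. Take the geometric mean of the two bounds. $\square$

The next lemma is a simple form of the theorem of Friedgut et al. (2002). We use the hypercontractive inequality
$$\|g\|_4\le(\sqrt3\,k^{1/4})^r\|g\|_2,$$
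valid on $\Omega$ when $g_T=0$ for all $|T|>r$ (O'Donnell, 2014, Theorem 10.21).

**Lemma 4.2.** *Let a set $B$ have main effects $\ell_j$. Put $w_j=E_u\ell_j^2$ and $\zeta_B=\sum_jw_j-\max_jw_j$. Then $\zeta_B^2\le C_0k^{3/2}Q_1(B)$, where $C_0$ is an absolute constant.*

*Proof.* Write $f=1_B=\ell+h$, where $\ell=E_uf+\sum_j\ell_j$. Then $E_uh^2=Q_1(B)$. Since $f^2=f$, we have $\ell^2-\ell=h(1-f-\ell)$. Let $g=\sum_{i<j}\ell_i\ell_j$. By orthogonality and Hölder's inequality,
$$2\|g\|_2^2=E_u\{g(\ell^2-\ell)\}\le\|h\|_2\|g\|_4(1+\|\ell\|_4)\le3k^{1/2}(1+\sqrt3k^{1/4})\|h\|_2\|g\|_2 .$$
Finally, $\|g\|_2^2=\sum_{i<j}w_iw_j\ge\zeta_B^2/2$. $\square$

**Theorem 4.1.** *For every $K$ there is a $k_0(K)$ such that $I_*=I_\square$ for all $k\ge k_0(K)$, all $d$ and all $\gamma\le k^K$.*

*Proof.* Suppose not. Take a sequence of counterexamples with $k\to\infty$, and for each a maximizer $A$, so that $\Psi(A)>0$. We shall pass to subsequences freely.

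By Theorem 3.2(i), $\Gamma_2^-<\Gamma\le\Gamma_d^-$. So we may fix $s\ge2$ such that $\omega=\Gamma k^{-s}$ lies in $[k^{-1/2},k^{1/2}]$, and then $d\ge s$ for large $k$.

Call a pair $v=(j,c)$ an *answer*, and regard each $x\in\Omega$ as a set of $d$ answers. Let $\mu_v$ be the proportion of points of $A$ containing $v$. Put
$$a_v=\mu_v-1/k,\qquad V=\|a\|^2,\qquad \nu=k^s\alpha.$$
Then $W(A)=k\alpha^2V$. Comparison with the $(s-1,1)$-box gives
$$\frac{I_*}k=V\Big(\frac{\omega\nu}{1+\omega\nu}\Big)^2\ge s-1-o(1).\tag{4.1}$$

Let $y(x)=\langle a,\Phi(x)\rangle$ and $\tau=\sqrt{VI_*/k}=V\omega\nu/(1+\omega\nu)$. For every set $B$,
$$E_u(1_By)\le\sqrt{VW(B)/k}\le\tau\{P_u(B)+1/\Gamma\},$$
with equality for $B=A$. Thus $A$ maximizes $E_u\{1_B(y-\tau)\}$, and so
$$\{y>\tau\}\subseteq A\subseteq\{y\ge\tau\}.\tag{4.2}$$

*Step 1: only a few answers carry weight.* As $1\le I_*\le\Gamma^2\alpha$, we have $\alpha\ge k^{-2K}$. If $b$ is obtained from $a$ by setting some entries to zero, then $\langle b,\Phi\rangle$ has mean $\|b\|^2$ on $A$. Jensen's inequality and Lemma 4.1(i) give
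$$(\lambda-\lambda^2/k)\|b\|^2\le2K\log k .$$
Taking $b=a$ and $\lambda=1/2$ shows that $V=O(\log k)$. Hence $\nu\ge k^{-2/3}$ for large $k$, by (4.1).

Call $v$ *heavy* if $\mu_v>(\log k)^{-2}$. The number $H$ of heavy answers is $O(\log^5k)$. Taking $\lambda=(\log k)^2/2$ shows that the other answers contribute $o(1)$ to $V$.

Let $e,e'$ be the sets of heavy answers in two independent uniform points of $A$. Then $V=E|e\cap e'|+o(1)$, and
$$P(|e|>s)\le H^{s+1}/(k\nu)=o(1/H).$$
For each set $S$ of $s$ answers, $P(e=S)\le1/\nu$. With $\rho=\sum_{|S|=s}P(e=S)^2$, it follows that
$$V\le s-1+\rho-P(|e\cap e'|\le s-2)+o(1),\qquad \rho\le\frac{\lfloor\nu\rfloor+(\nu-\lfloor\nu\rfloor)^2}{\nu^2}.\tag{4.3}$$

*Step 2: the limiting shape of $A$.* We claim that one of the following holds.

(a) We have $\nu\to\infty$ and $V\to s-1$, and there are $s-1$ answers with $\mu_v\to1$.

(b) For a fixed $N\ge1$, we have $V\to s-1+1/N$. There are $s$-sets $S_1,\dots,S_N$, any two sharing $s-1$ answers, with $P(e=S_i)\to1/N$. If $N\ge2$, then $\nu\to N$ and $\omega$ has a finite limit.

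Suppose that $\nu\to\infty$. By (4.1) and (4.3), $V\to s-1$ and $P(|e\cap e'|=s-1)\to1$. So we can choose $e_0$ with $|e_0|\le s$ and $P(|e\cap e_0|=s-1)\to1$.

Let $J\ne J'$ be $(s-1)$-subsets of $e_0$. Suppose that $e\cap e_0=J$, $e'\cap e_0=J'$, $|e\cap e'|=s-1$ and $|e|,|e'|\le s$. Then $e=J\cup\{v\}$ and $e'=J'\cup\{v\}$ for a common $v$. Given $e'$, this has probability at most $1/\nu$. Hence
$$P(e\cap e_0=J)\,P(e\cap e_0=J')\to0.$$
There are at most $s$ such subsets, so one of them has probability tending to one. This gives (a).

Suppose that $\nu$ is bounded and $\omega\to\infty$. Comparison with the $(s,1)$-box gives $V\ge s-o(1)$. So $\rho\to1$, and (b) holds with $N=1$.

Otherwise, $\nu\to\nu_0$ and $\omega\to\omega_0$, both finite. They are positive by (4.1), since $V\le s+o(1)$. Put
$$G(\nu)=\{(s-1)\nu^2+\lfloor\nu\rfloor+(\nu-\lfloor\nu\rfloor)^2\}^{1/2}.$$
By (4.3) and comparison with the $(s,t)$-boxes,
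$$\frac{G(\nu_0)}{1+\omega_0\nu_0}\ge\frac{G(t)}{1+\omega_0t}\quad\text{for all integers } t\ge1.$$
The function $G$ is proportional to $\nu$ on $[0,1]$, and strictly convex between consecutive positive integers. So $\nu_0$ is a positive integer $N$.

Comparison with the $(s,N)$-box and (4.3) now force $V\to s-1+1/N$, $\rho\to1/N$ and $P(|e\cap e'|\le s-2)\to0$. As every $P(e=S)\le1/\nu$, exactly $N$ sets have probability tending to $1/N$. This proves the claim.

In either case, call the finitely many answers just found *principal*. In (b), their weights $a_v$ tend to $N^{-1}\#(i:v\in S_i)$. The principal answers account for the whole limit of $V$. Let $b$ be $a$ with the principal entries set to zero, and let $q=\langle b,\Phi\rangle$. Then $\|b\|\to0$. Also, $\tau\to s-1$ in (a), while in (b)
$$\lim\tau\ge\sqrt{(s-1)(s-1+1/N)}>s-1.\tag{4.14a}$$

*Step 3: the sets $S_i$ share $s-1$ answers.* Suppose that (b) holds and they do not. Sets of size $s$ that meet pairwise in $s-1$ elements, but have no common $(s-1)$-subset, lie in one set of size $s+1$. Moreover, $N\ge3$. Any two of these $s+1$ answers occur together in some $S_i$, so they concern distinct variables.

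Let $A_0$ consist of the points containing at least one $S_i$. Uniformly in $x$,
$$y(x)-q(x)=N^{-1}\sum_i|S_i\cap x|+o(1).$$
The average on the right is at least $s-1+1/N$ on $A_0$, and at most $s-1$ off $A_0$. The limit of $\tau$ lies strictly between these values, as $\omega\nu$ is bounded. By (4.2) and Lemma 4.1(ii), the symmetric difference of $A$ and $A_0$ has probability smaller than every fixed power of $1/k$. The same is then true of $|\Psi(A)-\Psi(A_0)|$.

But $A_0$ depends on $s+1$ variables, and $k^sP_u(A_0)=N-(N-1)/k$. Lemmas 3.3(iii) and 3.4 give $\Psi(A_0)\le-k^{-2s}/2$ for large $k$. This contradicts $\Psi(A)>0$.

*Step 4: exact optimality.* We now have a *core* of $r$ answers with $\mu_v\to1$. Take $r=s$ in case (b) with $N=1$, and $r=s-1$ otherwise. Let $R$ be the set of variables outside the core. Let $A_1$ consist of the points of $A$ containing the whole core, and put $A_2=A\setminus A_1$. Then $A_1$ is the product of the core with a set $B$ of cells in the variables $R$.

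At a point missing a core answer, $y-q\le s-2+o(1)$ in case (a), and $y-q\le s-1+o(1)$ in case (b). By (4.2) and the bounds on $\tau$, there is a fixed $c>0$ with $q\ge2c$ on $A_2$.

Any bounded number of variables contributes $o(1)$ to $q$, uniformly. So if $|R|\le1$, then $A_2$ is empty and $A$ is a box, which is a contradiction. Otherwise, write $a_j=(a_{jc})_c$ and let
$$\zeta=\sum_{j\in R}\|a_j\|^2-\max_{j\in R}\|a_j\|^2 .$$
Remove from $q$ the core variables and one variable attaining this maximum. What remains is at least $c$ on $A_2$. Its coefficient vector has squared norm at most $\zeta$, and tends to zero. Lemma 4.1(ii) gives, for every fixed $C$ and large $k$,
$$P_u(A_2)\le k^{-2C}\zeta^4.\tag{4.4}$$

For $j\in R$, the main effect of $A_1$ is $k^{-r}$ times that of $B$. The triangle inequality therefore gives
$$\alpha\sqrt{k\zeta}\le k^{-r}\sqrt{\zeta_B}+\sqrt{P_u(A_2)}.$$
As $\zeta$ is bounded and $\alpha\ge k^{-2K}$, (4.4) yields $\zeta_B\ge k^{-4K}\zeta$ for large $k$.

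Direct calculation gives $Q_{r+1}(A_1)=k^{-2r}Q_1(B)$. Also,
$$k^{r+1}P_u(A_1)=kP_u(B)=k^{r+1-s}\nu(1-o(1)),$$
which lies in $[1,k]$ for large $k$ in each case. Apply Lemma 3.4 to $A_1$ with $r+1\ge2$ in place of $s$, and Lemma 3.3(i) to $B$. Together with Lemma 4.2, they give
$$\Psi(A_1)\le-\tfrac12k^{-2r}Q_1(B)\le-k^{-C_1}\zeta^2,$$
where $C_1$ depends only on $K$.

Finally, $\sqrt W$ is a seminorm bounded by the $L^2$ norm, and it is at most $1/2$ on indicators. So $W(A)\le W(A_1)+\sqrt{P_u(A_2)}$. Taking $C>C_1$ in (4.4), we get
$$\Psi(A)\le\Psi(A_1)+\sqrt{P_u(A_2)}\le(k^{-C}-k^{-C_1})\zeta^2\le0 .$$
This contradiction proves the theorem. $\square$

## 5. Discussion

We have determined the minimax RR method for the marginal distributions of several categorical variables over wide ranges of the privacy level. In those ranges, the method uses only a few answers from each respondent and is easy to apply. Interaction and nonlinear unbiased estimation cannot improve its maximum risk. The minimax risk is given by (2.2) and (3.1).

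The solution is not complete. For small $k$ and unrestricted $d$, we have only a 1.1% bound on the intervals $\Gamma_s^-<\Gamma<\Gamma_s^+$, $s=2,3,4$, and that bound needs $k\ge4$. The constant $k_0(K)$ in Theorem 4.1 is not explicit. For binary variables and unrestricted $d$, Theorem 3.2 covers only $\gamma\le3$.

We conjecture that the inequality of Theorem 3.1 holds for all $s\le k$ and all $d$. By Lemma 3.1 and the passage to a ramp, it would suffice to prove that $L_s\ge0$ for ramps. Remark 3.2 shows that other designs must eventually take over. We have also not treated variables with unequal numbers of categories, or two-way and higher marginal tables.
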